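# Massive MIMO Multiplexing Gain with Unknown Channel Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a massive MIMO uplink with isotropic fading that changes every $D$ channel uses, the sum multiplexing gain cannot exceed $D/4$. Spatial correlation offers a way past this limit, since the channel of each user lies in a $p$-dim subspace that stays fixed over many slots. However, the subspaces must be learned from the same low-dim projections that carry the data.

In this paper, we determine the multiplexing gain with the cost of this learning included. The base-station has $m$ RF chains, and the subspaces are redrawn every $T$ slots. For unstructured subspaces and every fixed $D\ge2$ and $p\ge1$, we find the exact first-order sum degrees of freedom $d$ as $m$, $T$ and the number of users grow at arbitrary relative rates. With enough users,
$$\frac1d\sim\frac1m+\frac p{D-1}\Big(\frac1m+\frac1T\Big)$$
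up to an explicit value of $m$. For large $m$, the gain saturates at an explicit multiple of $T$. The converse holds for arbitrary input distributions.

We also show that the array geometry removes this ceiling. For a uniform linear array with $p$ unknown angles per user, $d\sim(D-1)m/(D+p-1)$ under any fixed projection, however slowly $T$ grows.

## I. Introduction

Consider the uplink of a cell in which $K$ single-antenna users transmit to a base-station (BS) with $M$ antennas, and only $m\le M$ linear combinations of the antenna signals are digitized. The fading is constant over slots of $D$ channel uses and is not known in advance. If it is i.i.d. across the antennas, the sum multiplexing gain is at most $D/4$, regardless of the numbers of antennas and users [2].

Joint Spatial Division and Multiplexing (JSDM) [3] uses the fact that the channel covariances are often low-rank. When the users form $G$ groups with orthogonal and known subspaces, the multiplexing gain can grow by a factor of $G$ [4]. Haghighatshoar and Caire [1] addressed the step on which this argument rests. They observed that a subspace remains stable for two to four orders of magnitude longer than the fading, and they gave algorithms that estimate it from low-dim projections of a single user's training signal.

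Their work raises a system-level question. Each additional user brings a new subspace to be learned within a finite time, and this learning competes with data transmission. How much multiplexing gain does correlation provide once its own acquisition is paid for? An answer has to cover every possible scheme, including those that have no training phase.

### A. Contribution

We answer this question for the uplink at high signal-to-noise ratio (SNR).

1. For unstructured subspaces, Theorem 1 gives the exact first-order sum degrees of freedom (DoF), together with a non-asymptotic upper bound. The DoF saturate at a multiple of $T$, which is close to $DT/p$ for large $D$ and $p$. This is four times what dedicated subspace training allows.
2. For the multipath array model of [1], Theorem 2 gives non-asymptotic upper and lower bounds that agree to first order. Here the DoF keep growing linearly in $m$.
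3. Theorem 3 bounds what can be gained by adapting the analog projection from slot to slot.

The main tool is a single-user inequality (Proposition 2). Up to a correction that telescopes over the users, a user who conveys $D-1$ dimensions of data must occupy $p$ further dimensions with its fading, whatever its input distribution.

**Notation.** We write $[k]=\{1,\dots,k\}$ and use natural logarithms. An $m\times N$ matrix is identified with a vector in $\mathbb C^m\otimes\mathbb C^N$, so that $\mathbf a\mathbf z^{\mathsf T}$ corresponds to $\mathbf a\otimes\mathbf z$. The order $\preceq$ is the positive semi-definite (PSD) order. Constants $C$ and terms $O(1)$ may depend on the system dimensions and the fixed projection, but not on the SNR or the inputs.

## II. Related Work

The relevant literature falls into four categories.

### A. Subspace Estimation from Projections

Sample complexity bounds for a single Toeplitz covariance observed through a sparse array appear in [1], [5], [6]. They measure estimation error and do not bound communication rates.

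### B. Correlation Diversity with Known Subspaces

Nam et al. [4] quantify the gain for orthogonal groups, assuming explicitly that the covariances are available at negligible cost. Zhang et al. [7] give achievable DoF regions for the downlink with overlapping subspaces. Nam et al. [8] derive capacity scaling laws in $M$ for randomly selected subspaces. In all these works, the BS is given the subspaces.

### C. Noncoherent Capacity and Blind Detection

Zheng and Tse [2] found the DoF for i.i.d. block fading, and known temporal correlation was treated in [9], [10]. Zhang, Yuan and Zhang [11] showed that blind detection can approach $K(1-1/D)$ DoF under suitable angular sparsity conditions. Xiong et al. [12] study the exact DoF of spatially sparse MIMO channels with unknown path geometry. To our knowledge, no matching bounds were available for a multiuser channel whose fading and subspaces are both unknown and change on different time scales.

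### D. Proof Techniques

The use of a Jacobian and Bézout's theorem to bound an output entropy from below comes from [9], [10]. The singular-value argument in Proposition 3 follows [2]. Computing a generic Jacobian rank at a special point is standard for secant varieties [13], and we combine it with the theory of non-commutative rank [14], [15]. The exchangeability step in Proposition 2 was suggested by Flanders' argument for matrix spaces of bounded rank [16]. Our random removal of users is related to the pinning technique of [17].

## III. Channel Model and Problem Statement

Time is divided into frames of $T$ slots, and each slot has $D$ channel uses. We assume $D\ge2$ and $T\ge p$, and put $N=DT$. In slot $t$, user $k$ sends $\mathbf x_k(t)\in\mathbb C^D$ through the channel vector $\widetilde{\mathbf A}_k\mathbf w_k(t)$. The gains $\mathbf w_k(t)\sim\mathcal{CN}(\mathbf 0,\mathbf I_p)$ are independent across users and slots. The $M\times p$ matrices $\widetilde{\mathbf A}_k$ are constant over a frame and independent across users and frames. We consider two models.

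- **Unstructured model.** The entries of $\widetilde{\mathbf A}_k$ are i.i.d. $\mathcal{CN}(0,1)$, so that the subspace is uniformly distributed.
- **Geometric model.** The columns of $\widetilde{\mathbf A}_k$ are array responses $(e^{j\ell\pi u})_{\ell=0}^{M-1}$, as in [1], with i.i.d. directions $u$ uniform on $[-1,1]$.

The BS applies a fixed $m\times M$ projection $\mathbf B$ with $\mathbf B\mathbf B^{\mathsf H}=\mathbf I_m$. Let $\mathbf A_k=\mathbf B\widetilde{\mathbf A}_k=[\mathbf a_{k1},\dots,\mathbf a_{kp}]$. The observation over one frame is
$$\mathbf Y=\sum_{k=1}^K\mathbf Y_k+\boldsymbol\omega,\qquad \mathbf Y_k=\sum_{i=1}^p\mathbf a_{ki}\otimes\mathbf z_{ki},\tag{1}$$
where $\boldsymbol\omega$ is white Gaussian noise of unit variance, and $\mathbf z_{ki}\in\mathbb C^N$ stacks the vectors $w_{ki}(t)\mathbf x_k(t)$, $t\in[T]$. Given $\mathbf x_k$, the vectors $\mathbf z_{k1},\dots,\mathbf z_{kp}$ are i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf Q_k)$, with
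$$\mathbf Q_k=\operatorname{diag}\big(\mathbf x_k(1)\mathbf x_k(1)^{\mathsf H},\dots,\mathbf x_k(T)\mathbf x_k(T)^{\mathsf H}\big).$$
We write $\mathbf X,\mathbf W,\mathbf A,\mathbf Z$ for the collections of these variables over all the users.

No terminal knows the realizations of $\mathbf A$ or $\mathbf W$, and there is no feedback. The sum capacity $C(\mathsf{snr})$ is the supremum of $I(\mathbf X;\mathbf Y)/N$ over independent inputs, with time sharing, subject to $\mathbb E\|\mathbf x_k\|^2\le N\mathsf{snr}$. Our goal is to determine
$$d=\limsup_{\mathsf{snr}\to\infty}\frac{C(\mathsf{snr})}{\log\mathsf{snr}}.$$
All our lower bounds also hold for the $\liminf$. We put $L=\log(1+KpN\mathsf{snr})$, and write $U\lesssim V$ for $U\le V+O(\log L)$.

**Remark 1.** In the upper bounds, every quantity is conditioned on the time-sharing variable and then averaged over it. We suppress this variable. The error terms are at most $C+C\,\mathbb E\log(1+\log(1+\|\mathbf X\|^2))$, which is $O(\log L)$ by Jensen's inequality. ◊

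## IV. Proposed Signaling Scheme and Converse Technique

### A. Signaling without Pilots

Each of $k$ users is active in a prescribed fraction $\alpha$ of the slots, in which it sends i.i.d. Gaussian symbols. The BS decodes jointly over many frames.

A frame provides $mN$ observations, while the subspaces account for $mpk$ unknowns. Each active user-slot pair adds $D+p-1$ unknowns, of which $D-1$ carry data. This suggests the condition $\alpha kT(D+p-1)\le m(N-pk)$. The next result shows that the condition is asymptotically sufficient when $m\le pk$.

**Proposition 1.** Consider the unstructured model. Let $\delta>0$, and let $\alpha\in(0,1]$, $\beta\in(0,p]$ and $\kappa>0$ be rational numbers with
$$\alpha(D+p-1)\le\beta(D-p\kappa).\tag{2}$$
There is an integer $k_1$ such that, for every multiple $k$ of $k_1$, the numbers $m=\beta k$ and $T=k/\kappa$ are integers, and $k$ users with independent inputs achieve at least $k\big(\alpha(1-1/D)-\delta\big)$ DoF. □

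*Proof:* See Appendix C-A.

### B. A Single-User Inequality

For random matrices $\boldsymbol\Sigma\succeq\mathbf I$ and $\mathbf P\succeq\mathbf 0$, define
$$\langle\mathbf P\mid\boldsymbol\Sigma\rangle=\mathbb E\log\det(\boldsymbol\Sigma+\mathbf P)-\mathbb E\log\det\boldsymbol\Sigma,$$
where the expectation is over the channel variables, with the inputs held fixed. This quantity increases in $\mathbf P$ and decreases in $\boldsymbol\Sigma$. It obeys the chain rule
$$\langle\mathbf P+\mathbf P'\mid\boldsymbol\Sigma\rangle=\langle\mathbf P\mid\boldsymbol\Sigma\rangle+\langle\mathbf P'\mid\boldsymbol\Sigma+\mathbf P\rangle.$$
Hence it is subadditive in $\mathbf P$, and
$$\langle\mathbf P\mid\boldsymbol\Sigma\rangle-\langle\mathbf P\mid\boldsymbol\Sigma+\mathbf P'\rangle=\langle\mathbf P'\mid\boldsymbol\Sigma\rangle-\langle\mathbf P'\mid\boldsymbol\Sigma+\mathbf P\rangle.\tag{3}$$

Let $\mathbf A'$ have $r$ fresh independent columns distributed as $\mathbf a_{11}$, and let $\lambda=1+\|\mathbf X\|^2$. We define the potential
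$$\Phi_r(\boldsymbol\Sigma)=\langle\lambda\mathbf A'\mathbf A'^{\mathsf H}\otimes\mathbf I_N\mid\boldsymbol\Sigma\rangle.$$
It is nonnegative and decreasing in $\boldsymbol\Sigma$, and
$$\mathbb E\,\Phi_r(\boldsymbol\Sigma)\le rNL+O(1).\tag{4}$$
The coefficient of $L$ in (4) depends on neither $m$ nor $K$.

Now fix a user $k$ and the inputs of all the other users. Let $\mathbf S$ (interference plus noise) and $\Xi$ (side information) be jointly independent of the variables of user $k$. Let $\boldsymbol\Sigma\succeq\mathbf I$ have entries that are polynomials of bounded degree in the other users' channel variables and their conjugates. We say that $\boldsymbol\Sigma$ *represents* $(\mathbf S,\Xi)$ if
$$h\Big(\mathbf S+\sum_{i}\mathbf a_{ki}\otimes\boldsymbol\zeta_i\,\Big|\,\mathbf A_k,\Xi\Big)=\mathbb E\log\det(\boldsymbol\Sigma+\mathbf A_k\mathbf A_k^{\mathsf H}\otimes\mathbf Q)+O(1)\tag{5}$$
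uniformly over deterministic $\mathbf Q\succeq\mathbf 0$, where the $\boldsymbol\zeta_i$ are fresh i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf Q)$ vectors.

**Proposition 2.** In either model, suppose that $\boldsymbol\Sigma$ represents $(\mathbf S,\Xi)$. Let $\mathbf P_k=\mathbf A_k\mathbf A_k^{\mathsf H}\otimes\mathbf Q_k$ and $\iota=I(\mathbf x_k;\mathbf S+\mathbf Y_k\mid\mathbf A_k,\Xi)$. For every distribution of $\mathbf x_k$,
$$\iota\lesssim(D-1)\,\mathbb E\langle\mathbf a_{k1}\mathbf a_{k1}^{\mathsf H}\otimes\mathbf Q_k\mid\boldsymbol\Sigma\rangle,\tag{6}$$
$$\iota\lesssim(D-1)\,\mathbb E\Big[\frac1p\langle\mathbf P_k\mid\boldsymbol\Sigma\rangle+\Phi_1(\boldsymbol\Sigma)-\Phi_1(\boldsymbol\Sigma+\mathbf P_k)\Big].\tag{7}$$
□

*Proof:* See Appendix C-B.

### C. Bounds in Terms of the Occupied Dimension

Let $\mathbf G=\mathbf I_N+\sum_{k,i}\mathbf z_{ki}\mathbf z_{ki}^{\mathsf H}$. The number $n=\mathbb E\log\det\mathbf G/L$ measures how many time dimensions the users occupy. It lies in $[0,\min\{N,pK\}]$. We also define the concave function
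$$f(n)=\min\{m,n\}\,(N-n),\qquad 0\le n\le N.$$

**Proposition 3.** In the unstructured model,
$$I(\mathbf X;\mathbf Y)\lesssim\frac{(D-1)T}{p}\,nL,\qquad I(\mathbf X,\mathbf W;\mathbf Y)\lesssim f(n)L.\tag{8}$$
□

*Proof:* See Appendix C-C.

## V. Performance Analysis and Discussion

With $k$ ranging over real numbers, define
$$d^\star=\Big(1-\frac1D\Big)\max_{0\le k\le\min\{K,\,DT/p\}}\ \min\Big\{k,\ \frac{\min\{m,pk\}\,(DT-pk)}{T(D+p-1)}\Big\}.\tag{9}$$

**Theorem 1.** Consider the unstructured model, and let $\chi=p(D-1)/(D+p-1)$. For all values of the parameters,
$$\sqrt d\le\sqrt{d^\star}+\sqrt{8\chi}.\tag{10}$$
Moreover, for every fixed $D\ge2$ and $p\ge1$,
$$d/d^\star\to1\quad\text{as }\min\{m,K,T\}\to\infty.\tag{11}$$
□

*Proof:* See Appendix B-A.

**Theorem 2.** Consider the geometric model with $m\ge p$ and any fixed projection. Let
$$k_-=\min\Big\{K,\Big\lfloor\frac{D(m-p)}{D+p-1}\Big\rfloor\Big\},\qquad k_+=\min\Big\{K,\frac{D(m+p)}{D+p-1}\Big\}.$$
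Then
$$k_-\Big(1-\frac1D-\frac p{2DT}\Big)\le d\le k_+\Big(1-\frac1D\Big).\tag{12}$$
The upper bound holds in both models, even if the BS knows $\mathbf A$. □

*Proof:* See Appendix B-B.

**Theorem 3.** Consider the unstructured model with any $M\ge m$. Suppose that, before each slot, the BS chooses a new $m\times M$ projection with orthonormal rows as a function of its past observations. Then the sum DoF are at most $\big(1+\frac p{D-1}\big)d^\star$. □

*Proof:* See Appendix B-C.

We now discuss these results when $K$ is large enough not to constrain (9).

**Remark 2 (Cost of learning the subspaces).** Let $m_s=T(D-1)(p-1)/p$. For $m\le m_s$, the two terms in (9) meet at $k=mDT/\big(T(D+p-1)+mp\big)\ge m/p$, which is the maximizer. This gives
$$\frac1{d^\star}=\frac1m+\frac p{(D-1)m}+\frac p{(D-1)T}.\tag{13}$$
The three terms account for the data, the fading and the subspaces. Thus, treating the covariances as known is justified in this regime precisely when $T\gg mp/(D+p-1)$. ◊

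**Remark 3 (The ceiling).** For $m\ge DT$, the maximum in (9) is at $pk=\max\{m_s,DT/2\}$, and
$$d^\star=\begin{cases}\dfrac{(D-1)^2(p-1)}{Dp^2}\,T,&(D-2)(p-2)\ge2,\\[2ex]\dfrac{D(D-1)}{4(D+p-1)}\,T,&\text{otherwise.}\end{cases}\tag{14}$$
This replaces the limit $D/4$ of isotropic fading. For comparison, a scheme that reserves $p$ data-free channel uses per user for subspace training achieves at most $\max_k k(1-pk/N)=DT/(4p)$. For large $D$ and $p$, (14) is nearly four times as large. ◊

**Remark 4 (Array geometry and user grouping).** By (12), the DoF of the geometric model grow linearly in $m$ for every fixed $T\ge p$. The array structure exploited in [1] is therefore worth an unbounded factor in multiplexing gain.

If the users instead form $m/p$ orthogonal groups, the uplink splits into $m/p$ isotropic channels and has at most $mD/(4p)$ DoF [2]. For $1\ll D\ll p\ll\min\{m,T\}$, subspaces in general position thus support nearly four times the multiplexing gain of perfectly grouped ones. ◊

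**Remark 5 (Hybrid receivers).** For $p\ll D$, Theorems 1 and 3 show that a fixed selection of $m$ antennas is nearly DoF-optimal in a large unstructured system. Further antennas and an adaptive analog network add little multiplexing gain. ◊

## VI. Numerical Illustration

The table evaluates the first-order formulas for $D=p=16$, $T=256$ and large $K$. The entries are not simulation results. With isotropic fading, the multiplexing gain would be $4$.

| | $m=256$ | $m=1024$ | $m=4096$ |
|---|---|---|---|
| Unstructured, dedicated training (upper bound) | 64 | 64 | 64 |
| Unstructured, optimal, from (9) | 82 | 162 | 211 |
| Known orthogonal groups | 64 | 256 | 1024 |
| Geometric, optimal, $(D-1)m/(D+p-1)$ | 124 | 495 | 1982 |

## VII. Conclusion

We determined the first-order multiplexing gain of a massive MIMO uplink in which the channel subspaces have to be learned. Without array structure, correlation can compensate for a short coherence time only up to a ceiling proportional to the lifetime of the subspaces. With a uniform linear array and finitely many paths, there is no such ceiling.

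Our results take the high-SNR limit first and allow unrestricted decoding complexity. We did not obtain a convergence rate for the lower bound in (11). The downlink, and the exact DoF of adaptive projections when $p$ is not small compared with $D$, remain open.

## Appendix A: Overview of Random Polynomials and Matrix Spaces

**Proposition 4.** Let $g\ne0$ be a polynomial in finitely many independent variables and their conjugates, each variable being standard Gaussian or uniform on the unit circle. Then
$$\log\mathbb E|g|-C\le\mathbb E\log|g|\le\log\mathbb E|g|,$$
where $C$ depends only on the degree and the number of variables. □

*Proof:* The upper bound is Jensen's inequality. For the lower bound, split the complex Gaussians into real and imaginary parts, and multiply $g$ by a monomial in the circle variables to remove their conjugates. Each remaining variable $\xi$ satisfies $\mathbb E\log|\xi-z|\ge\log\max\{1,|z|\}-C$ for all $z\in\mathbb C$.

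Factoring a polynomial in one variable and using Vieta's formulas gives $\mathbb E\log|g|\ge\log|c|-C$ for each coefficient $c$. Induction extends this to several variables. Finally, $\mathbb E|g|\le C\max|c|$. ∎

**Proposition 5.** Let $F:\mathbb C^a\to\mathbb C^b$ be a holomorphic polynomial map of degree at most three, with Jacobian $\mathbf J$. For independent standard complex Gaussian vectors $\boldsymbol\theta$ and $\boldsymbol\omega$,
$$\big|h(F(\boldsymbol\theta)+\boldsymbol\omega)-\mathbb E\log\det(\mathbf I+\mathbf J\mathbf J^{\mathsf H})\big|\le C,$$
where $C$ depends only on $a$ and $b$. □

*Proof:* Put $\boldsymbol\xi=(\boldsymbol\theta,\boldsymbol\omega)$, $g(\boldsymbol\xi)=F(\boldsymbol\theta)+\boldsymbol\omega$ and $\Delta=\det(\mathbf I+\mathbf J\mathbf J^{\mathsf H})$. By Proposition 4, it suffices to compare $h(g(\boldsymbol\xi))$ with $\log\mathbb E\Delta$.

By the Cauchy–Binet formula, some $b\times b$ minor $\Delta_0$ of $[\mathbf J,\mathbf I]$ satisfies $\mathbb E|\Delta_0|^2\ge\mathbb E\Delta/C$. Condition on the coordinates of $\boldsymbol\xi$ outside this minor. By Bézout's theorem, each point has at most $3^b$ nonsingular preimages under the resulting map. A change of variables and Proposition 4 give
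$$h(g(\boldsymbol\xi))\ge\mathbb E\log|\Delta_0|^2-C\ge\log\mathbb E\Delta-C.$$

For the other direction, let $\varphi$ be the density of $\boldsymbol\xi$. By the coarea formula, $g(\boldsymbol\xi)$ has density $q(\mathbf y)=\int_{g^{-1}(\mathbf y)}\varphi/\Delta$, where the integral is with respect to $2a$-dim volume. Each fiber is a closed complex submanifold of dimension $a$. By Lelong's inequality [18], its volume inside a unit ball centered at any of its points is at least $\pi^a/a!$. Hence
$$-\log q(g(\boldsymbol\xi))\le(\|\boldsymbol\xi\|+1)^2+\log\max_{\|\boldsymbol\xi'-\boldsymbol\xi\|\le1}\Delta(\boldsymbol\xi')+C.$$
All norms on polynomials of degree at most $4b$ are equivalent, so the maximum is at most $C(1+\|\boldsymbol\xi\|)^{4b}\,\mathbb E\Delta$. Taking expectations completes the proof. ∎

In particular, let $F$ be fixed, with a Jacobian of generic rank $\rho$. Propositions 4 and 5 give
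$$h\big(\sqrt{\mathsf{snr}}\,F(\boldsymbol\theta)+\boldsymbol\omega\big)=\rho L+O(1).\tag{15}$$

**Proposition 6 (Non-commutative rank [14], [15]).** Let $\mathcal A$ be a linear space of linear maps $\mathcal E\to\mathcal E'$ between finite-dimensional complex spaces. There is an integer $s_0$ such that, for every multiple $s$ of $s_0$, the largest rank in $\mathcal A\otimes\mathbb C^{s\times s}$ equals
$$s\min_{\mathcal E_1\subseteq\mathcal E}\big(\operatorname{codim}\mathcal E_1+\dim\mathcal A\mathcal E_1\big).$$
The minimum is over subspaces, and $\mathcal A\mathcal E_1$ is the span of all the images of $\mathcal E_1$. □

## Appendix B: Analysis and Proofs of the Theorems

Let $\iota_k=I(\mathbf x_k;\mathbf Y\mid\mathbf x_1,\dots,\mathbf x_{k-1})$, so that $I(\mathbf X;\mathbf Y)=\sum_k\iota_k$. We use the following fact repeatedly: $\iota_k$ can only increase when we reveal variables that, jointly with $\mathbf x_1,\dots,\mathbf x_{k-1}$, are independent of $\mathbf x_k$. Revealing all the variables of another user removes that user from the channel.

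### A. Proof of Theorem 1

**Step 1: Linearization.** For $\mathcal U\subseteq[K]$, let $\mathbf Y_{\mathcal U}=\sum_{l\in\mathcal U}\mathbf Y_l+\boldsymbol\omega$. The Jacobians of $\mathbf Y_l$ with respect to $\mathbf w_l$ and $\mathbf A_l$ contribute to $\mathbf J\mathbf J^{\mathsf H}$ the respective matrices
$$\mathbf P_l=\mathbf A_l\mathbf A_l^{\mathsf H}\otimes\mathbf Q_l,\qquad\mathbf P'_l=\mathbf I_m\otimes\sum_i\mathbf z_{li}\mathbf z_{li}^{\mathsf H}.$$
For $\mathcal W\subseteq\mathcal U$, define
$$\boldsymbol\Sigma(\mathcal W,\mathcal U)=\mathbf I+\sum_{l\in\mathcal W}\mathbf P_l+\sum_{l\in\mathcal U}\mathbf P'_l.$$
By Proposition 5,
$$\Omega_{\mathcal U}:=I(\mathbf W;\mathbf Y_{\mathcal U}\mid\mathbf X)=\mathbb E\log\det\boldsymbol\Sigma(\mathcal U,\mathcal U)-\mathbb E\log\det\boldsymbol\Sigma(\emptyset,\mathcal U)+O(1).\tag{16}$$

Now let $k\notin\mathcal U$ and $\Xi=(\mathbf w_l)_{l\in\mathcal U\setminus\mathcal W}$. Applying Proposition 5 conditionally on $(\mathbf A_k,\Xi)$ shows that $\boldsymbol\Sigma=\boldsymbol\Sigma(\mathcal W,\mathcal U)$ represents $(\mathbf Y_{\mathcal U},\Xi)$. We remove the users outside $\mathcal U\cup\{k\}$, and reveal $\mathbf A_k$, $\Xi$ and the other inputs. Then (7) bounds $\iota_k$.

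**Step 2: The cost of revealing $\mathbf A_k$.** We have $\mathbf P_k\preceq\lambda\mathbf A_k\mathbf A_k^{\mathsf H}\otimes\mathbf I_N$, and $\mathbf A_k$ is independent of $(\boldsymbol\Sigma,\mathbf P'_k)$. Two applications of (3) give
$$\begin{aligned}\langle\mathbf P_k\mid\boldsymbol\Sigma\rangle-\langle\mathbf P_k\mid\boldsymbol\Sigma+\mathbf P'_k\rangle&\le\langle\mathbf P'_k\mid\boldsymbol\Sigma\rangle-\langle\mathbf P'_k\mid\boldsymbol\Sigma+\lambda\mathbf A_k\mathbf A_k^{\mathsf H}\otimes\mathbf I_N\rangle\\&=\Phi_p(\boldsymbol\Sigma)-\Phi_p(\boldsymbol\Sigma+\mathbf P'_k).\end{aligned}$$
Let $\Phi=\Phi_1+\Phi_p/p$. Since the potentials are decreasing, (7) yields
$$\frac{\iota_k}{D-1}\lesssim\mathbb E\Big[\frac1p\langle\mathbf P_k\mid\boldsymbol\Sigma+\mathbf P'_k\rangle+\Phi(\boldsymbol\Sigma)-\Phi(\boldsymbol\Sigma+\mathbf P_k+\mathbf P'_k)\Big].\tag{17}$$

**Step 3: Telescoping.** Choose $\mathcal W\subseteq\mathcal U$ uniformly with sizes $i\le j$. Let $\Psi(i,j)$ and $\phi(i,j)$ be the resulting averages of $\mathbb E\log\det\boldsymbol\Sigma(\mathcal W,\mathcal U)$ and $\mathbb E\,\Phi(\boldsymbol\Sigma(\mathcal W,\mathcal U))$. For $j<K$, we average (17) over these sets and a uniform $k\notin\mathcal U$:
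$$\frac{I(\mathbf X;\mathbf Y)}{K(D-1)}\lesssim\frac{\Psi(i+1,j+1)-\Psi(i,j+1)}p+\phi(i,j)-\phi(i+1,j+1).\tag{18}$$

Fix $\epsilon\in(0,1]$ and put $q=\lceil\epsilon K\rceil$. Sum (18) over $i=0,\dots,j$, and average over $j=K-q,\dots,K-1$. The $\Psi$ terms telescope in $i$. The $\phi$ terms telescope along each of the $K$ diagonals on which $j-i$ is constant. By (4), each diagonal contributes at most $2NL+O(1)$ before division by $q$.

Let $\mathcal U$ now be a uniform set whose size is uniform on $\{K-q+1,\dots,K\}$. Denote by $\bar I$ and $\bar\Omega$ the averages of $\sum_{k\in\mathcal U}\iota_k$ and $\Omega_{\mathcal U}$. Using (16), we have shown that
$$(1-\epsilon)I(\mathbf X;\mathbf Y)\le\bar I\lesssim(D-1)\Big(\frac{\bar\Omega}p+\frac{2NL}\epsilon\Big).\tag{19}$$

**Step 4: The upper bound.** Removing users shows that $\sum_{k\in\mathcal U}\iota_k\le I(\mathbf X;\mathbf Y_{\mathcal U})$. Apply Proposition 3 to each subsystem $\mathcal U$, and let $\bar n$ be the average occupied dimension. By the chain rule and the concavity of $f$,
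$$\bar I\lesssim\frac{(D-1)T}p\,\bar nL,\qquad\bar I+\bar\Omega\lesssim f(\bar n)L.$$
Eliminating $\bar\Omega$ with (19) gives
$$\bar I\lesssim(D-1)\min\Big\{\frac{T\bar n}p,\frac{f(\bar n)}{D+p-1}\Big\}L+\frac{2\chi NL}\epsilon.$$
The value $k=\bar n/p$ is feasible in (9), so $(1-\epsilon)d\le d^\star+2\chi/\epsilon$.

If $d\le8\chi$, then (10) is immediate. Otherwise, the choice $\epsilon=\sqrt{2\chi/d}$ gives $d^\star\ge\sqrt d\,(\sqrt d-\sqrt{8\chi})\ge(\sqrt d-\sqrt{8\chi})^2$. This proves (10).

**Step 5: The limit.** Since $pD\ge D+p-1$, the minimum in (9) is at least $k/2$ whenever $pk\le\min\{m,N/2\}$. Thus $d^\star\to\infty$, and (10) gives $\limsup d/d^\star\le1$.

For the lower bound, let $k$ be the smallest maximizer in (9), and put
$$\alpha=\frac{d^\star}{k(1-1/D)},\qquad\beta=\frac{\min\{m,pk\}}k,\qquad\kappa=\frac kT.$$
These numbers satisfy (2). If $\alpha<1$, the minimality of $k$ forces $f$ to be strictly increasing just to the left of $pk$. Then $pk\le\min\{m,N/2\}$, so $\alpha\ge1/2$. Also, (2) implies $\beta\ge\alpha$. Hence $(\alpha,\beta,\kappa)$ lies in the compact set $[\frac12,1]\times[\frac12,p]\times[0,D/p]$. It suffices to treat a sequence along which it converges to some $(\alpha_0,\beta_0,\kappa_0)$.

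Choose rational $\alpha_1<\alpha_0$, $\beta_1<\beta_0$ and $\kappa_1>\kappa_0$ that satisfy (2). By choosing $\alpha_1$ first, we can make them arbitrarily close to these limits. Let $k_1$ be given by Proposition 1, and let $k'$ be the largest multiple of $k_1$ not exceeding $k$. Then $k'/k\to1$, and eventually $\beta_1k'\le m$ and $T':=k'/\kappa_1\le T$.

Use $k'$ users and $\beta_1k'$ receiver outputs, with independent inputs on $\lfloor T/T'\rfloor$ disjoint subframes of $T'$ slots. By this independence, the mutual information is at least the sum of those of the subframes. The fraction of the frame in use tends to $1$ if $\kappa_0=0$, and has lower limit at least $\kappa_0/\kappa_1$ otherwise. Letting $\delta\to0$ and $(\alpha_1,\kappa_1)\to(\alpha_0,\kappa_0)$ proves (11). ∎

### B. Proof of Theorem 2

**Upper bound.** Let $I_A=I(\mathbf X;\mathbf Y\mid\mathbf A)\ge I(\mathbf X;\mathbf Y)$. In the $k$-th term of its chain rule, remove the users $l>k$. Given the earlier inputs and $\Xi=(\mathbf A_l)_{l<k}$, the interference plus noise is Gaussian with covariance $\boldsymbol\Sigma_k=\mathbf I+\sum_{l<k}\mathbf P_l$. Thus (5) holds.

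Put $\Psi=\mathbb E\log\det\boldsymbol\Sigma_{K+1}$. Summing (7) over $k$ and using (4) gives $I_A\lesssim(D-1)(\Psi/p+NL)$. We also have
$$I_A=h(\mathbf Y\mid\mathbf A)-h(\mathbf Y\mid\mathbf X,\mathbf A)\lesssim mNL-\Psi.$$
Eliminating $\Psi$ gives $d\le(D-1)(m+p)/(D+p-1)$. Since $\mathbf Q_k$ has rank at most $T$, (6) also gives $I_A\lesssim K(D-1)TL$. Together, these prove the upper bound.

**Lower bound.** Let $k=k_-$ users send i.i.d. $\mathcal{CN}(0,\mathsf{snr})$ symbols. In each slot, we evaluate the Jacobian of the noiseless output with respect to $(\mathbf W,\mathbf X)$ at $\mathbf w_l=\mathbf e_1$ and $\mathbf x_l=\mathbf e_{\nu_l}$. The indices $\nu_l\in[D]$ are spread as evenly as possible over the users.

The image contains the $D+p-1$ vectors $\mathbf a_{l1}\otimes\mathbf e_\nu$, $\nu\in[D]$, and $\mathbf a_{li}\otimes\mathbf e_{\nu_l}$, $i\ge2$, for each user $l$. Each $\mathbf e_\nu$ is paired with at most $k+(p-1)\lceil k/D\rceil\le m$ independently drawn array responses. These are almost surely linearly independent, because $\mathbf B$ has rank $m$ and a nonzero trigonometric polynomial has finitely many zeros.

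The Jacobian for the frame therefore has a minor of order $kT(D+p-1)$ that is a nonzero polynomial. Propositions 4 and 5 give
$$h(\mathbf Y)\ge h(\mathbf Y\mid\mathbf A)\ge kT(D+p-1)L-O(1).$$

Next, quantize the $kp$ directions with precision $\mathsf{snr}^{-1/2}$. This costs entropy $kpL/2+O(1)$. Given the quantized directions and $\mathbf X$, the output lies in a known subspace of dimension at most $kTp$, up to an error of bounded second moment. Therefore
$$h(\mathbf Y\mid\mathbf X)\le(kTp+kp/2)L+O(1).$$
Subtracting and dividing by $NL$ proves the lower bound. ∎

### C. Proof of Theorem 3

Consider a code over many frames, and take the frame index as the time-sharing variable. The occupied dimension $n$ does not depend on the receiver. Apply Fano's inequality, data processing and Proposition 3 to the full $M$-antenna output. The sum rate $R$ satisfies
$$NR\lesssim\min\{(D-1)Tn/p,\ n(N-n)\}L.$$

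The entropy of the projected observations is at most $mNL+O(1)$ per frame. To bound their entropy given $\mathbf Z$ from below, condition each slot also on all the earlier full-array outputs. This fixes the projection in that slot. The rows of the full-array output in the slot are then independent Gaussian vectors, whose common covariance is a Schur complement of $\mathbf G$. The $m$ projected rows have the same property.

The determinants of these Schur complements multiply to $\det\mathbf G$ over a frame. Hence the conditional entropy is at least $mnL-O(1)$ per frame, and $NR\lesssim m(N-n)L$.

With $k=n/p$, the DoF are thus at most $\max_k\min\{(1-1/D)k,\ f(pk)/N\}$. By (9), this is at most $\frac{D+p-1}{D-1}d^\star$. ∎

## Appendix C: Proofs of the Propositions

### A. Proof of Proposition 1

We construct a base system with parameters $(k,m,T)$, and then enlarge all three by a factor $s$. In this proof, $n=pk$. Put
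$$\theta=\frac{\alpha(D+p-1)}{pD},\qquad\theta^+=1-\frac nN.$$
Condition (2) and $\beta\le p$ give $\theta^+>0$ and $n\theta/\theta^+\le m\le n$. In particular, $\theta\le\theta^+<1$.

**Step 1: A special point.** Split the slots into $\Lambda$ equal segments. In each segment, a user is either silent or carries a label $(i,\nu)\in[p]\times[D]$. Consider the product law under which each label has probability $\alpha/(pD)$ in each segment. Choose $k$ so divisible that $m$ and $T/\Lambda$ are integers, and that the users' label sequences can have exactly this empirical distribution. Each user transmits in its labeled segments, so there are $\alpha kT$ active user-slot pairs.

If user $l$ has label $(i,\nu)$ in slot $t$, set $\mathbf w_l(t)=g_l(t)\mathbf e_i$ and $\mathbf x_l(t)=\mathbf e_\nu$, with $g_l(t)\ne0$. Index the $n$ pairs $(l,i')\in[k]\times[p]$ by $j$. At this point, the Jacobian of the noiseless output with respect to $\mathbf A$, $\mathbf W$ and the active inputs has image
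$$\mathbb C^m\otimes\mathcal V+\sum_j\mathbf a_j\otimes\mathcal F_j.\tag{20}$$
Here $\mathcal V=\operatorname{span}\{\mathbf z_j\}$, and $\mathcal F_{(l,i')}$ is a coordinate subspace of $\mathbb C^N$. In a slot with label $(i,\nu)$, it contains all $D$ coordinates if $i'=i$, and only coordinate $\nu$ otherwise. It contains no coordinate of a silent slot.

Let $\mathcal F=\mathcal F_j$ for a uniformly random $j$. Its parts in different segments are independent, and $\mathbb E\dim\mathcal F=\theta N$. Form $\mathcal F^+$ by adding each whole segment independently with probability $\pi_0=(\theta^+-\theta)/(1-\theta)$. Then $\mathbb E\dim\mathcal F^+=N-n$.

**Step 2: The position of $\mathcal V$.** The nonzero entries of the $n\times N$ matrix with rows $\mathbf z_j^{\mathsf T}$ are distinct free parameters $g_l(t)$, which we choose generically. By König's theorem, the rank of its restriction to a column set $\mathcal J$ is the smallest number of rows and columns covering the nonzero entries of that restriction.

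Put $q=\lceil\sqrt\Lambda\rceil$. If the uncovered columns of $\mathcal J$ meet at most $q$ segments, the cover has at least $|\mathcal J|-qN/\Lambda$ columns. Otherwise, independence across segments shows that it contains all but a fraction $(1-\alpha/(pD))^q$ of the rows. The rank is therefore at least $\min\{n,|\mathcal J|\}-\eta N$, where
$$\eta=\max\{q/\Lambda,\ (1-\alpha/(pD))^q\}\to0\quad\text{as }\Lambda\to\infty.$$

Apply this first to $\mathcal J=[N]$, and then to the coordinates outside $\mathcal F^+$. In the latter case, $|\mathcal J|$ has mean $n$ and standard deviation at most $N/\sqrt\Lambda\le\eta N$. We obtain
$$\dim\mathcal V\ge n-2\eta N,\qquad\mathbb E\dim(\mathcal V+\mathcal F^+)\ge N-2\eta N.\tag{21}$$

**Step 3: Expansion.** Fix any subspace $\mathcal S\supseteq\mathcal V$, and put $r(\mathcal F)=\dim(\mathcal F+\mathcal S)-\dim\mathcal S$. This function is submodular on coordinate subspaces. Let $\mathcal F_{-\ell}$ be the part of $\mathcal F$ outside segment $\ell$. Let $e_\ell=r(\mathcal F)-r(\mathcal F_{-\ell})$, and let $b_\ell$ be the increase of $r$ when the whole segment $\ell$ is added to $\mathcal F_{-\ell}$.

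Submodularity gives $\sum_\ell e_\ell\le r(\mathcal F)$. A segment is the union of $D$ coordinate sets, one for each $\nu$, and their individual increments sum to at least $b_\ell$. Hence
$$\mathbb E[e_\ell\mid\mathcal F_{-\ell}]\ge\frac\alpha p\,b_\ell+\alpha\Big(1-\frac1p\Big)\frac{b_\ell}D=\theta b_\ell.$$
Using submodularity once more,
$$\mathbb E\,r(\mathcal F^+)\le\mathbb E\,r(\mathcal F)+\pi_0\sum_\ell\mathbb E(b_\ell-e_\ell)\le\frac{\theta^+}\theta\,\mathbb E\,r(\mathcal F).$$
Together with (21), this gives
$$m\dim\mathcal S+\sum_jr(\mathcal F_j)\ge m\dim\mathcal S+\frac{n\theta}{\theta^+}(N-2\eta N-\dim\mathcal S).$$
The right side is nondecreasing in $\dim\mathcal S$, which is at least $n-2\eta N$. Thus, for every $\mathcal S\supseteq\mathcal V$,
$$m\dim\mathcal S+\sum_jr(\mathcal F_j)\ge\rho:=mn+\alpha kT(D+p-1)-2\eta mN.\tag{22}$$

**Step 4: Enlargement.** Let $\mathcal A$ be the space of maps
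$$\bigoplus_j\mathcal F_j\to\mathbb C^m\otimes(\mathbb C^N/\mathcal V),\qquad(\mathbf f_j)_j\mapsto\sum_j\mathbf a_j\otimes(\mathbf f_j+\mathcal V),$$
with arbitrary $\mathbf a_j\in\mathbb C^m$. For a subspace $\mathcal E_1$ of the domain, let $\mathcal S$ be spanned by $\mathcal V$ and all the components of elements of $\mathcal E_1$. Then $\mathcal A\mathcal E_1=\mathbb C^m\otimes(\mathcal S/\mathcal V)$. Also $\mathcal E_1\subseteq\bigoplus_j(\mathcal F_j\cap\mathcal S)$, so $\operatorname{codim}\mathcal E_1\ge\sum_jr(\mathcal F_j)$.

By Proposition 6 and (22), for every multiple $s$ of $s_0$ there are vectors $\mathbf a_{j,a}\in\mathbb C^{sm}$, $a\in[s]$, such that
$$\dim\Big(\mathbb C^{sm}\otimes\mathcal V+\sum_{j,a}\mathbf a_{j,a}\otimes\mathcal F_j\Big)\ge s\rho.\tag{23}$$

Now take $sm$ receiver outputs, $s$ copies $(l,a)$ of each user and $s$ copies $(t,b)$ of each slot, with inherited labels. The coordinate subspaces become $\mathcal F_j\otimes\mathbb C^s$. The dimension of (20) is the rank of a matrix that depends polynomially on $\mathbf A$ and $g$. Its generic value is therefore at least its value at any particular $g$, even one with zero entries.

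Choose $g_{(l,a)}(t,b)=g_l(t)$ if $a=b$, and $0$ otherwise. Then $\mathcal V$ becomes $\mathcal V\otimes\mathbb C^s$, and (20) becomes the space in (23) tensored with $\mathbb C^s$. Hence the enlarged Jacobian has generic rank at least $s^2\rho$.

With Gaussian inputs in the active slots, (15) gives $h(\mathbf Y)\ge s^2\rho L-O(1)$. Given $\mathbf X$, the noiseless output depends on $s^2(mn+\alpha kTp)$ complex channel variables. By Proposition 5, $h(\mathbf Y\mid\mathbf X)$ is at most this number times $L$, plus $O(1)$. Subtracting and dividing by $sNL$, we achieve at least
$$sk\big(\alpha(1-1/D)-2\eta\beta\big)$$
DoF. It remains to choose $\Lambda$ with $2\eta\beta\le\delta$, and to set $k_1=s_0k$. ∎

### B. Proof of Proposition 2

We drop the index $k$. Vectors and matrices belonging to slot $t$ are embedded in $\mathbb C^N$ by padding with zeros. Write $\mathbf x_t=\mathbf x(t)$, and define
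$$\mathbf Q_{<t}=\sum_{t'<t}\mathbf x_{t'}\mathbf x_{t'}^{\mathsf H},\qquad\boldsymbol\Sigma_t=\boldsymbol\Sigma+\mathbf A\mathbf A^{\mathsf H}\otimes\mathbf Q_{<t},\qquad\mu_t=\langle\mathbf a_1\mathbf a_1^{\mathsf H}\otimes\mathbf x_t\mathbf x_t^{\mathsf H}\mid\boldsymbol\Sigma_t\rangle.$$
In the first two steps, we prove
$$\iota\lesssim(D-1)\,\mathbb E\sum_t\mu_t.\tag{24}$$

**Step 1: A discrete description of the input.** We describe the slots in order, and associate a matrix $\bar{\mathbf Q}_t\succeq\mathbf x_t\mathbf x_t^{\mathsf H}$ with each. The earlier descriptions determine
$$\bar{\boldsymbol\Sigma}_t=\boldsymbol\Sigma+\mathbf A\mathbf A^{\mathsf H}\otimes\sum_{t'<t}\bar{\mathbf Q}_{t'}\succeq\boldsymbol\Sigma_t$$
as a function of the channel variables. Define a positive definite $D\times D$ matrix $\mathbf R_t$ on slot $t$ by
$$\mathbf v^{\mathsf H}\mathbf R_t\mathbf v=\frac{\mathbb E\big[\det\bar{\boldsymbol\Sigma}_t\cdot(\mathbf a_1\otimes\mathbf v)^{\mathsf H}\bar{\boldsymbol\Sigma}_t^{-1}(\mathbf a_1\otimes\mathbf v)\big]}{\mathbb E\det\bar{\boldsymbol\Sigma}_t}.$$
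The expectations are over the channel variables, so $\mathbf R_t$ depends only on the earlier descriptions. The matrix determinant lemma, Proposition 4 and the exchangeability of the columns give
$$\langle\mathbf a_i\mathbf a_i^{\mathsf H}\otimes\mathbf v\mathbf v^{\mathsf H}\mid\bar{\boldsymbol\Sigma}_t\rangle=\log(1+\mathbf v^{\mathsf H}\mathbf R_t\mathbf v)+O(1),\qquad i\in[p],\tag{25}$$
uniformly in $\mathbf v$.

Let $\mathbf u=\mathbf R_t^{1/2}\mathbf x_t$, and let $j_t\ge0$ be the smallest integer with $\|\mathbf u\|\le2^{j_t}$. The space of complex lines in $\mathbb C^D$ has a $2^{-j}$-net of size at most $C4^{j(D-1)}$. From the net with $j=j_t$, choose a line within distance $1$ of $\mathbf u$, and let $\mathbf e$ be a unit vector on it. The description of slot $t$ consists of $j_t$ and this line. Set
$$\bar{\mathbf Q}_t=3\mathbf R_t^{-1/2}(\mathbf I+4^{j_t}\mathbf e\mathbf e^{\mathsf H})\mathbf R_t^{-1/2}.$$
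We have $\mathbf u=c\mathbf e+\mathbf r$, with $\|\mathbf r\|\le1$ and $|c|\le2^{j_t}$. If $j_t\ge2$, we also have $|c|\ge2^{j_t-2}$. It follows that
$$\mathbf R_t^{-1}+\mathbf x_t\mathbf x_t^{\mathsf H}\preceq\bar{\mathbf Q}_t\preceq C(\mathbf R_t^{-1}+\mathbf x_t\mathbf x_t^{\mathsf H}).\tag{26}$$

By (25) and $\bar{\boldsymbol\Sigma}_t\succeq\boldsymbol\Sigma_t$, we have $\log4^{j_t}\le\mu_t+O(1)$. Also, $\mu_t\le\log(1+\|\mathbf x_t\|^2)+O(1)$. An integer $j$ can be encoded with $2\log(1+j)+O(1)$ nats. Hence the complete description $\hat{\mathbf x}$ satisfies
$$H(\hat{\mathbf x})\lesssim(D-1)\,\mathbb E\sum_t\mu_t.\tag{27}$$

**Step 2: The remaining information is bounded.** Let $\bar{\mathbf Q}=\sum_t\bar{\mathbf Q}_t$. The matrix $\mathbf R_t^{-1}$ is a sum of $D$ terms $\mathbf v\mathbf v^{\mathsf H}$ with $\mathbf v^{\mathsf H}\mathbf R_t\mathbf v=1$. Thus (25) and subadditivity give $\langle\mathbf A\mathbf A^{\mathsf H}\otimes\mathbf R_t^{-1}\mid\bar{\boldsymbol\Sigma}_t\rangle=O(1)$. By (26),
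$$\langle\mathbf A\mathbf A^{\mathsf H}\otimes\bar{\mathbf Q}_t\mid\bar{\boldsymbol\Sigma}_t\rangle\le\langle\mathbf A\mathbf A^{\mathsf H}\otimes\mathbf x_t\mathbf x_t^{\mathsf H}\mid\boldsymbol\Sigma_t\rangle+O(1).$$
Summing over $t$, we obtain
$$\langle\mathbf A\mathbf A^{\mathsf H}\otimes\bar{\mathbf Q}\mid\boldsymbol\Sigma\rangle\le\langle\mathbf P\mid\boldsymbol\Sigma\rangle+O(1).\tag{28}$$

Let $\mathbf O=\mathbf S+\sum_i\mathbf a_i\otimes\mathbf z_i$ be the observation. Given $\hat{\mathbf x}$, draw fresh i.i.d. vectors $\boldsymbol\zeta_i\sim\mathcal{CN}(\mathbf 0,\bar{\mathbf Q})$. Adding $\sum_i\mathbf a_i\otimes\boldsymbol\zeta_i$ to $\mathbf O$ cannot decrease its conditional entropy. Data processing then gives
$$h(\mathbf O\mid\hat{\mathbf x},\mathbf A,\Xi)\le h\Big(\mathbf S+\sum_i\mathbf a_i\otimes\boldsymbol\zeta_i\,\Big|\,\hat{\mathbf x},\mathbf A,\Xi\Big)+I\big((\mathbf z_i)_i;(\mathbf z_i+\boldsymbol\zeta_i)_i\mid\hat{\mathbf x}\big).$$
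The last term is at most $pN\log2$, because $\mathbb E[\mathbf z_i\mathbf z_i^{\mathsf H}\mid\hat{\mathbf x}]\preceq\bar{\mathbf Q}$. By (5) and (28), the other term is at most $h(\mathbf O\mid\mathbf x,\mathbf A,\Xi)+O(1)$. Hence $I(\mathbf x;\mathbf O\mid\hat{\mathbf x},\mathbf A,\Xi)=O(1)$. Together with (27), this proves (24).

Since $\boldsymbol\Sigma_t\succeq\boldsymbol\Sigma+\mathbf a_1\mathbf a_1^{\mathsf H}\otimes\mathbf Q_{<t}$, the chain rule gives $\sum_t\mu_t\le\langle\mathbf a_1\mathbf a_1^{\mathsf H}\otimes\mathbf Q\mid\boldsymbol\Sigma\rangle$. This proves (6).

**Step 3: Exchangeability.** Fix the input and $t$. Let $\mathbf a_0$ be the fresh column in the definition of $\Phi_1$. Put $\mathbf E_i=\mathbf a_i\mathbf a_i^{\mathsf H}\otimes\mathbf x_t\mathbf x_t^{\mathsf H}$ for $0\le i\le p$, and $\mathbf E=\mathbf E_1+\dots+\mathbf E_p$. The increments
$$\gamma_i=\langle\mathbf E_i\mid\boldsymbol\Sigma_t+\mathbf E_1+\dots+\mathbf E_{i-1}\rangle,\qquad i\in[p],$$
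sum to $\langle\mathbf E\mid\boldsymbol\Sigma_t\rangle$. By exchangeability, $\mu_t=\gamma_1\ge\dots\ge\gamma_p$.

The matrix $\boldsymbol\Sigma'_t=\boldsymbol\Sigma_t+\mathbf a_0\mathbf a_0^{\mathsf H}\otimes\mathbf Q_{<t}$ is symmetric in $\mathbf a_0,\dots,\mathbf a_p$. Therefore $\langle\mathbf E_i\mid\boldsymbol\Sigma'_t+\mathbf E_0+\dots+\mathbf E_{i-1}\rangle$ is at most $\gamma_{i+1}$ for $1\le i<p$, and at most $\gamma_p$ for $i=p$. Summing over $i$,
$$\langle\mathbf E\mid\boldsymbol\Sigma'_t+\mathbf E_0\rangle\le\langle\mathbf E\mid\boldsymbol\Sigma_t\rangle-\gamma_1+\gamma_p.$$
We have $\boldsymbol\Sigma'_t+\mathbf E_0\preceq\boldsymbol\Sigma_t+\lambda\mathbf a_0\mathbf a_0^{\mathsf H}\otimes\mathbf I_N$ and $\boldsymbol\Sigma_{t+1}=\boldsymbol\Sigma_t+\mathbf E$. Thus (3) yields
$$\Phi_1(\boldsymbol\Sigma_t)-\Phi_1(\boldsymbol\Sigma_{t+1})\ge\gamma_1-\gamma_p\ge\mu_t-\frac1p\langle\mathbf E\mid\boldsymbol\Sigma_t\rangle.$$
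Summing over $t$ and inserting the result in (24) proves (7). ∎

### C. Proof of Proposition 3

**First bound.** Let $\mathbf G_k=\mathbf I_N+\sum_{l\le k}\sum_i\mathbf z_{li}\mathbf z_{li}^{\mathsf H}$. To bound $\iota_k$, remove the users $l>k$, and reveal $\mathbf A_k$ and $(\mathbf w_l)_{l<k}$. The interference plus noise is then Gaussian, with the known covariance $\mathbf I_m\otimes\mathbf G_{k-1}$.

Let $s_1\ge\dots\ge s_T$ be the $T$ largest eigenvalues of $\mathbf G_{k-1}^{-1/2}\mathbf Q_k\mathbf G_{k-1}^{-1/2}$. The remaining eigenvalues vanish. By (6),
$$\iota_k\lesssim(D-1)\,\mathbb E\sum_{t\le T}\log(1+s_t)\le\frac{(D-1)T}p\,\mathbb E\sum_{t\le p}\log(1+s_t).$$

Put $\mathbf D=\operatorname{diag}(s_1,\dots,s_p)$. Compressing $\mathbf G_{k-1}^{-1/2}\mathbf G_k\mathbf G_{k-1}^{-1/2}$ to the corresponding $p$ eigenvectors gives
$$\log\det\mathbf G_k-\log\det\mathbf G_{k-1}\ge\log\det(\mathbf I_p+\mathbf D^{1/2}\boldsymbol\Gamma\boldsymbol\Gamma^{\mathsf H}\mathbf D^{1/2}),$$
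where $\boldsymbol\Gamma$ is a $p\times p$ standard Gaussian matrix. The right side is at least
$$\sum_{t\le p}\log(1+s_t)+p\log\min\{1,\sigma_{\min}^2(\boldsymbol\Gamma)\},$$
and the last term has finite mean. Summing over $k$ proves the first bound in (8).

**Second bound.** Let $\lambda_1\ge\dots\ge\lambda_N\ge1$ be the eigenvalues of $\mathbf G$, and put $\tau_i=\mathbb E\log\lambda_i/L$. Then $1\ge\tau_1\ge\dots\ge\tau_N\ge0$ and $\sum_i\tau_i=n$. Given $(\mathbf X,\mathbf W)$, the rows of $\mathbf Y$ are i.i.d. Gaussian with covariance $\mathbf G$. Hence $h(\mathbf Y\mid\mathbf X,\mathbf W)=mnL+O(1)$.

Let $\ell=\min\{m,N\}$, and let $v_1\ge\dots\ge v_\ell$ be the squared singular values of $\mathbf Y$. Put $b_i=\lceil\log(1+v_i)\rceil$. We have $v_i\le\|\boldsymbol\Gamma\|^2\lambda_i$ for an $m\times N$ standard Gaussian matrix $\boldsymbol\Gamma$. Thus $\mathbb Eb_i\le\tau_iL+O(1)$, and $(b_1,\dots,b_\ell)$ has entropy $O(\log L)$.

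In singular-value coordinates, Lebesgue measure has density proportional to $\prod_iv_i^{|m-N|}\prod_{i<j}(v_i-v_j)^2$. The matrices with a given $(b_i)_i$ therefore have volume at most $C\exp\big(\sum_i(m+N+1-2i)b_i\big)$. Bounding the conditional entropy by the logarithm of this volume gives
$$I(\mathbf X,\mathbf W;\mathbf Y)\lesssim L\sum_{i\le\ell}(m+N+1-2i)\tau_i-mnL=L\sum_{i=1}^N\big(f(i)-f(i-1)\big)\tau_i.$$
With $\tau_0=1$ and $\tau_{N+1}=0$, the last sum equals $\sum_{i=0}^N(\tau_i-\tau_{i+1})f(i)$. The weights $\tau_i-\tau_{i+1}$ form a probability distribution with mean $n$. By concavity, the sum is at most $f(n)$. ∎

## References

[1] S. Haghighatshoar and G. Caire, "Massive MIMO channel subspace estimation from low-dimensional projections," arXiv:1509.07469.

[2] L. Zheng and D. N. C. Tse, "Communication on the Grassmann manifold: A geometric approach to the noncoherent multiple-antenna channel," *IEEE Trans. Inf. Theory*, 2002.

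[3] A. Adhikary, J. Nam, J.-Y. Ahn, and G. Caire, "Joint spatial division and multiplexing: The large-scale array regime," *IEEE Trans. Inf. Theory*, 2013.

[4] J. Nam, G. Caire, Y.-J. Ko, and J. Ha, "On the role of transmit correlation diversity in multiuser MIMO systems," arXiv:1505.02896.

[5] Y. C. Eldar, J. Li, C. Musco, and C. Musco, "Sample efficient Toeplitz covariance estimation," *Proc. SODA*, 2020.

[6] H. Lawrence, J. Li, C. Musco, and C. Musco, "Low-rank Toeplitz matrix estimation via random ultra-sparse rulers," arXiv:1911.08015.

[7] F. Zhang, K.-H. Ngo, S. Yang, and A. Nosratinia, "Transmit correlation diversity: Generalization, new techniques, and improved bounds," arXiv:2104.09711.

[8] J. Nam, G. Caire, M. Debbah, and H. V. Poor, "Capacity scaling of massive MIMO in strong spatial correlation regimes," arXiv:1812.08898.

[9] V. I. Morgenshtern et al., "Capacity pre-log of noncoherent SIMO channels via Hironaka's theorem," *IEEE Trans. Inf. Theory*, 2013.

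[10] G. Koliander, E. Riegler, G. Durisi, and F. Hlawatsch, "Degrees of freedom of generic block-fading MIMO channels without a priori channel state information," arXiv:1310.2490.

[11] J. Zhang, X. Yuan, and Y. J. Zhang, "Blind signal detection in massive MIMO: Exploiting the channel sparsity," arXiv:1704.00949.

[12] Y. Xiong, W. Zhao, F. Liu, S. Jin, and J. Zhang, "Exact degrees of freedom of spatially sparse MIMO channels without prior CSI," arXiv:2609.07926.

[13] H. Abo, G. Ottaviani, and C. Peterson, "Induction for secant varieties of Segre varieties," *Trans. Amer. Math. Soc.*, 2009.

[14] M. Fortin and C. Reutenauer, "Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank," *Sém. Lothar. Combin.*, 2004.

[15] G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam, "Non-commutative Edmonds' problem and matrix semi-invariants," *Comput. Complexity*, 2017.

[16] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, 1962.

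[17] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[18] E. M. Chirka, *Complex Analytic Sets*. Kluwer, 1989.
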